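# How much volume does α-mixing need? Volume independence and critical mixing rates for point processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The coefficient $\alpha_{k,l}(m)$ of a point process on $\mathbb R^d$ measures the dependence between Borel sets of volumes $k$ and $l$ at distance $m$. For processes with bounded intensity we show that if $\alpha_{c,c}(m)\to0$ for one $c>0$, then this holds for every finite volume. The analogue for lattice fields is false.

For finite-range statistics satisfying the usual moment and non-degeneracy conditions, we then prove a central limit theorem on arbitrary windows under either of two hypotheses. One is superpolynomial decay at a single volume. The other is that for each $l\le m^{d+\eta}$, some $k\le l$ at least as large as the support of one summand satisfies $\alpha_{k,l}(m)\le C\sqrt{kl}\,m^{-d-\eta}$. For bounds $g(k,l)m^{-\beta}$ with an arbitrary monotone weight $g$, we determine the critical exponent $\beta$ and give non-stationary counterexamples below it. When the summands have nearly constant means, the hypotheses of the central limit theorem also make a subsampling variance estimator consistent.

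*Keywords:* α-mixing, central limit theorem, critical exponent, log-Gaussian Cox process, spatial point process, subsampling, thinning.

## 1 Introduction

Consider a point process $\mathbf X$ on $\mathbb R^d$ and a statistic that adds up local contributions from the unit cells meeting an observation window,
$$T_n=\sum_{\mathbf i\in\mathcal D_n}Z_n(\mathbf i).\tag{1.1}$$
Counts, finite-range sums over tuples of points and the corresponding estimating functions have this form. Their asymptotic normality is commonly derived from a bound on the mixing coefficient $\alpha_{k,l}(m)$ between sets of volumes $k$ and $l$ at distance $m$.

Biscio and Waagepetersen (2018) proved general theorems for non-stationary processes under two such bounds. With $v$ the volume on which one summand depends, the first is
$$\alpha_{2v,\infty}(m)=O(m^{-d-\eta}).\tag{1.2}$$
It serves the method of Bolthausen (1982). The second is
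$$\sup_l\alpha_{l,l}(m)/l=O(m^{-d-\eta}).\tag{1.3}$$
It serves Bernstein's blocking method, and comes with further assumptions on the windows, the block sums and the limiting variance. Their subsampling variance estimator requires (1.3), moments of order above four, and much faster decay of $\alpha_{5v,5v}$. They leave open which of (1.2) and (1.3) is preferable, and report no point process that separates them.

Assumptions on large sets are also the rule for random fields. One of the two sets is unrestricted in Dedecker (1998), Jenish and Prucha (2009) and Liu and Austern (2022), and both are in Bradley and Tone (2017). Sufficient conditions involving the sizes of the sets are given by Neaderhouser (1978), Takahata (1983), Nahapetian (1991) and Lahiri (2003). On a lattice, no assumption about sets of one fixed size can suffice, since Bradley and Pruss (2009) construct $N$-tuplewise independent counterexamples for every $N$. For point processes there is another route, through decay of correlation functions of all orders (Błaszczyszyn et al., 2019); see Cong et al. (2026) for recent quantitative results on geometric statistics.

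This paper determines what the volumes contribute. We first show that, for point processes with bounded intensity, mixing at one volume implies mixing at every finite volume. We then prove a central limit theorem under either superpolynomial decay at one volume, or a single polynomial condition of which (1.2) and (1.3) are the two extreme cases. Among bounds $\alpha_{k,l}(m)\le Cg(k,l)m^{-\beta}$, this condition gives the best possible exponent for every monotone $g$. For $g(k,l)=k^al^b$, $k\le l$, the threshold is
$$\beta>d\max\{1,\ b+\min(a,1/2)\}.$$
To our knowledge, neither the volume independence nor this critical exponent appears in the literature.

Both rest on thinning: a randomly thinned pattern can be observed on a set of small volume, and it still carries information about the whole pattern. The inversion of thinning goes back to Good and Toulmin (1956). Its stabilisation by analytic continuation is borrowed from population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017). Replacing a long sum by a random subsample is the idea of Maurey's empirical method. The cumulant argument, the removal of corridors between blocks and the differential equation for the characteristic function (Tikhomirov, 1980) are standard. Our counterexamples use rare events, as in Herrndorf (1983), and the classical device of perturbing a density orthogonally to polynomials.

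Section 2 fixes notation and Section 3 treats volume independence. Section 4 contains the central limit theorem and the critical exponent. Subsampling is considered in Section 5 and log-Gaussian Cox processes in Section 6. Section 7 discusses limitations. All proofs are in the Appendix.

## 2 Mixing coefficients and local statistics

A point process $\mathbf X$ is a random locally finite subset of $\mathbb R^d$, and $\mathbf X(E)$ is its number of points in $E$. Distances $\mathrm d(\cdot,\cdot)$ are taken in the maximum norm. For a set, $|\cdot|$ means volume or cardinality.

For σ-algebras $\mathcal F_1,\mathcal F_2$, let $\alpha(\mathcal F_1,\mathcal F_2)$ be the supremum of $|P(F_1\cap F_2)-P(F_1)P(F_2)|$ over $F_r\in\mathcal F_r$. For $k,l\in(0,\infty]$ and $m>0$ put
$$\alpha_{k,l}(m)=\sup\{\alpha(\mathbf X\cap E_1,\mathbf X\cap E_2):\ |E_1|\le k,\ |E_2|\le l,\ \mathrm d(E_1,E_2)\ge m\},$$
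where $E_1,E_2$ range over Borel sets. This is the coefficient of Biscio and Waagepetersen (2018). We set it to 1 for $m\le0$.

We use two covariance inequalities (Doukhan, 1994, Section 1.2.2):
$$|\operatorname{Cov}(U,V)|\le16\,\alpha(U,V)\|U\|_\infty\|V\|_\infty,\qquad|\operatorname{Cov}(U,V)|\le8\,\alpha(U,V)^{1-2/r}\|U\|_r\|V\|_r.\tag{2.1}$$
Here $\operatorname{Cov}(U,V)=\mathbb EUV-\mathbb EU\,\mathbb EV$. The first inequality allows complex variables, and the second holds for real variables and $r>2$.

Fix a range $R\ge0$. For $\mathbf i\in\mathbb Z^d$ let $\Delta(\mathbf i)=\mathbf i+[-\frac12-R,\frac12+R]^d$, which has volume $v=(1+2R)^d$. In (1.1), $\mathcal D_n\subset\mathbb Z^d$ is finite and $Z_n(\mathbf i)\in\mathbb R^q$ is a measurable function of $\mathbf X\cap\Delta(\mathbf i)$. This function may depend on $n$ and $\mathbf i$. Write $\Sigma_n=\operatorname{Var}T_n$. The letter $C$ denotes constants that may change from line to line.

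## 3 Independence of the volume

We assume that the intensity is bounded.

($\mathcal A0$) There is $\lambda<\infty$ such that $\mathbb E\mathbf X(E)\le\lambda|E|$ for all Borel sets $E$.

**Theorem 3.1.** *Assume ($\mathcal A0$) and let $c,k\in(0,\infty)$.*

*(a) If $\alpha_{c,c}(m)\to0$ as $m\to\infty$, then $\alpha_{k,k}(m)\to0$. If $\alpha_{c,\infty}(m)\to0$, then $\alpha_{k,\infty}(m)\to0$.*

*(b) Suppose also that $\sup_{|E|\le k}\mathbb E\,t^{\mathbf X(E)}<\infty$ for every $t>1$. Then for each $\epsilon\in(0,1)$ there is $C$ such that, for all $m>0$,*
$$\alpha_{k,k}(m)\le C\alpha_{c,c}(m)^{1-\epsilon},\qquad\alpha_{k,\infty}(m)\le C\alpha_{c,\infty}(m)^{1-\epsilon}.$$

**Remark 3.2.** The extra assumption in (b) holds if the $r$-th joint intensity is at most $\lambda^r$ for every $r$. This covers determinantal processes with bounded Hermitian kernel and Cox processes with bounded random intensity. For such processes, the existence of $\eta>0$ in (1.2) does not depend on which positive volume stands in place of $2v$.

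**Remark 3.3.** On $\mathbb Z$, take independent symmetric signs $\xi,\xi_j$ and put $Y(2j)=\xi_j$, $Y(2j+1)=\xi\xi_j$. With cardinality in place of volume, $\alpha_{1,\infty}(2)=0$, whereas $\alpha_{2,2}(m)=1/4$ for all $m$. So Theorem 3.1 has no lattice analogue. The sums of this field are not asymptotically normal either.

## 4 Central limit theorem and critical exponent

We use the following assumptions on the statistic.

($\mathcal A1$) $|\mathcal D_n|\to\infty$.

($\mathcal A2$) For some $\tau>0$,
$$\sup_{n,\mathbf i}\mathbb E|Z_n(\mathbf i)-\mathbb EZ_n(\mathbf i)|^{2+\tau}<\infty\quad\text{and}\quad\sum_{m\ge1}m^{d-1}\alpha_{v,v}(m)^{\tau/(2+\tau)}<\infty.$$

($\mathcal A3$) $\liminf_n\lambda_{\min}(\Sigma_n)/|\mathcal D_n|>0$.

Assumption ($\mathcal A2$) is the usual one for summable covariances. If $\alpha_{v,v}(m)=O(m^{-\beta})$ with $\beta>d$, any $\tau>2d/(\beta-d)$ makes the series converge. To these we add one of two mixing conditions.

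($\mathcal M1$) For some $c>0$, $\alpha_{c,c}(m)=O(m^{-\beta})$ for every $\beta$.

($\mathcal M2$) There are $C,\eta>0$ such that for all $m\ge1$ and $l\in[v,m^{d+\eta}]$, there exists $k\in[v,l]$ with
$$\alpha_{k,l}(m)\le C\sqrt{kl}\;m^{-d-\eta}.$$

**Theorem 4.1.** *Assume ($\mathcal A0$)–($\mathcal A3$) and either ($\mathcal M1$) or ($\mathcal M2$). Then*
$$\Sigma_n^{-1/2}(T_n-\mathbb ET_n)\xrightarrow[n\to\infty]{distr.}\mathcal N(0,I_q).$$

To measure how sharp this is, let $g(k,l)\in[1,\infty]$ be defined for $v\le k\le l<\infty$. Assume that $g$ is nondecreasing in each variable and that $g(v,v)<\infty$. For $\beta>0$, consider the hypothesis that for some $C$,
$$\alpha_{k,l}(m)\le Cg(k,l)\,m^{-\beta}\qquad(v\le k\le l<\infty,\ m\ge1).\tag{4.1}$$
The value $g(k,l)=\infty$ means that nothing is assumed for these volumes. Define
$$\gamma(g)=\limsup_{l\to\infty}\frac{1}{\log l}\log\inf_{v\le k\le l}\frac{g(k,l)}{\sqrt k},\qquad\beta_c(g)=d\max\Big\{1,\ \gamma(g)+\frac12\Big\}\in[d,\infty].$$

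**Theorem 4.2.** *(a) If $\beta>\beta_c(g)$, then (4.1) implies ($\mathcal M2$). Hence the central limit theorem holds under ($\mathcal A0$)–($\mathcal A3$).*

*(b) If $\beta<\beta_c(g)$, there are a point process satisfying (4.1) and cubes $W_n\uparrow\mathbb R^d$ with the following properties. The intensity is one, the counts in unit cubes have uniformly bounded moments of each order, and $|W_n|\le\operatorname{Var}\mathbf X(W_n)\le2|W_n|$. Yet the standardised count in $W_n$ does not converge to $\mathcal N(0,1)$. When $\beta>d$, this example satisfies all of ($\mathcal A0$)–($\mathcal A3$).*

*(c) For $g(k,l)=k^al^b$ with $a,b\ge0$,*
$$\beta_c=d\max\{1,\ b+\min(a,1/2)\},$$
*and the conclusion of (b) also holds at $\beta=\beta_c$.*

**Remark 4.3.** Condition (1.2) gives ($\mathcal M2$) with $k=v$, and (1.3) gives it with $k=l$. Thus the unrestricted set in (1.2) can be replaced by one of volume $l\le m^{d+\eta}$, with a factor $\sqrt l$ to spare. Also, (1.3) works on arbitrary windows, under the same moment condition as (1.2) and with no assumption on block sums.

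**Remark 4.4.** For $g=k^al^b$, Bolthausen's argument needs $\sqrt n\,\alpha_{v,n}(m)\to0$ for some $m=o(n^{1/(2d)})$. This requires $\beta>d(1+2b)$. Approximate independence of large blocks requires $\beta>d(a+b)$. For $a=b=1$ these bounds are $3d$ and $2d$, while the critical exponent is $3d/2$.

**Remark 4.5.** If only one finite volume is constrained, then $\beta_c=\infty$. In that case no polynomial rate suffices, by Theorem 4.2(b). Every superpolynomial rate does suffice, by Theorem 4.1.

## 5 Subsampling variance estimator

For an integer $b_n\ge1$ and $\mathbf t\in\mathbb Z^d$, let $B_{\mathbf t}=(\mathbf t+\{0,\dots,b_n-1\}^d)\cap\mathcal D_n$. For an array $y$ of vectors indexed by $\mathcal D_n$, put
$$\Gamma_n(y)=\frac1{b_n^d|\mathcal D_n|}\sum_{\mathbf t\in\mathbb Z^d}\Big(\sum_{\mathbf i\in B_{\mathbf t}}y(\mathbf i)\Big)\Big(\sum_{\mathbf i\in B_{\mathbf t}}y(\mathbf i)\Big)^T.$$
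With $\bar Z_n=T_n/|\mathcal D_n|$, we estimate $\Sigma_n/|\mathcal D_n|$ by $\hat\varsigma_n=\Gamma_n(Z_n-\bar Z_n)$. This is the overlapping-block estimator, with incomplete blocks retained so that any window is allowed. We assume the following.

($\mathcal S1$) $b_n\to\infty$ and $b_n^d/|\mathcal D_n|\to0$.

($\mathcal S2$) $\Gamma_n(\mathbb EZ_n-\mathbb E\bar Z_n)\to0$.

Condition ($\mathcal S2$) holds whenever $\mathbb EZ_n(\mathbf i)$ does not depend on $\mathbf i$, in particular for estimating functions with centred cell contributions.

**Theorem 5.1.** *Assume ($\mathcal A0$)–($\mathcal A2$), ($\mathcal S1$)–($\mathcal S2$), and either ($\mathcal M1$) or ($\mathcal M2$). Then*
$$\mathbb E\,\big|\hat\varsigma_n-\Sigma_n/|\mathcal D_n|\big|\to0.$$

**Remark 5.2.** If ($\mathcal A3$) also holds, then $|\mathcal D_n|^{-1}(T_n-\mathbb ET_n)^T\hat\varsigma_n^{-1}(T_n-\mathbb ET_n)$ converges to $\chi^2(q)$. Subsampling confidence ellipsoids therefore need no more mixing and no more moments than Theorem 4.1. The convergence above is in mean, where Biscio and Waagepetersen (2018) obtain mean square convergence from their stronger assumptions.

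## 6 Log-Gaussian Cox processes

Let $\mathbf X$ be a Cox process with random intensity $e^G$. Here $G$ is a measurable Gaussian field whose mean and covariance $r(u,u')$ are bounded and continuous. Put $\lambda=\sup_u\mathbb Ee^{G(u)}$.

**Proposition 6.1.** *For all finite $k,l$ and all $m>0$,*
$$\alpha_{k,l}(m)\le\frac\lambda4\sqrt{kl}\sup_{\mathrm d(u,u')\ge m}|r(u,u')|.$$
*If $G$ is stationary and $r(0,u)\asymp(1+\mathrm d(0,u))^{-\beta}$ with $d<\beta\le3d/2$, then (1.3) and ($\mathcal M2$) hold, but (1.2) fails for every $\eta>0$.*

So the factor $\sqrt{kl}$ arises in a standard model, and no mixing of $G$ itself is required. The planar Cauchy covariance $(1+\|u\|^2)^{-3/2}$ gives a point process separating (1.2) from (1.3). For mixing bounds in terms of joint intensities, see Poinas (2019).

## 7 Discussion

Theorem 3.1 depends on the supremum in $\alpha_{k,l}$ running over finely scattered sets. It says nothing about coefficients restricted to convex sets or to unions of unit cells.

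Condition ($\mathcal M2$) is shown to be optimal in the exponent among bounds of the product form (4.1). We do not claim that it is necessary for an individual process. The case $\beta=\beta_c(g)$ is settled for power weights, not for general $g$, and our counterexamples are non-stationary.

We have kept the cells and the range $R$ fixed, so the growing cells used for kernel estimators by Biscio and Waagepetersen (2018) are not treated. We give no rates of convergence.

---

# Appendix

Sections A–E prove the results in the order stated. Section F contains the four lemmas used under ($\mathcal M2$).

## A Proof of Theorem 3.1

We may assume $k>c$. Put $\rho=c/(2k)<1/2$. Let $E_1,E_2$ have volume at most $k$ and distance at least $m$. The sets $\mathbf X_r=\mathbf X\cap E_r$ are finite by ($\mathcal A0$). Let $\mathbf X_r'$ be obtained by retaining each point independently with probability $\rho$.

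**The thinned patterns.** We claim that
$$\alpha(\mathbf X_1',\mathbf X_2')\le\alpha_{c,c}(m).\tag{A.1}$$
Partition $\mathbb R^d$ into cubes of side $s$. Let $U_1,U_2$ be random unions of these cubes, independent of each other and of $\mathbf X$, each cube being included independently with probability $\rho$. The volume $|E_r\cap U_r|$ has mean at most $c/2$ and variance at most $s^dk$.

Take one event determined by $\mathbf X_1\cap U_1$ and one determined by $\mathbf X_2\cap U_2$. Their conditional probabilities given $(U_1,U_2)$ are independent. Their covariance is therefore the mean of their conditional covariance, and its modulus is at most
$$\alpha_{c,c}(m)+P\big(\max_r|E_r\cap U_r|>c\big).$$
If no cube contains two points of $\mathbf X_1\cup\mathbf X_2$, then given $\mathbf X$ the pair $(\mathbf X_1\cap U_1,\mathbf X_2\cap U_2)$ has the law of $(\mathbf X_1',\mathbf X_2')$. Letting $s\to0$ proves (A.1).

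**Undoing the thinning.** Let $f,h$ be real measurable functions of finite sets, bounded by one. For $z\in\mathbb C$ and $w=(z-1+\rho)/\rho$, define
$$f_z(x)=\sum_{y\subset x}f(y)z^{|x\setminus y|},\qquad\hat f_z(x)=\sum_{y\subset x}f(y)\rho^{-|y|}w^{|x\setminus y|}.$$
Then $f_0=f$. A given $y\subset x$ survives thinning with probability $\rho^{|y|}$, and each other point contributes the mean factor $1-\rho+\rho w=z$. Hence $\mathbb E[\hat f_z(\mathbf X_1')\mid\mathbf X]=f_z(\mathbf X_1)$. The two thinnings are conditionally independent, so whenever the variables are square integrable,
$$\Phi(z,z'):=\operatorname{Cov}\big(f_z(\mathbf X_1),h_{z'}(\mathbf X_2)\big)=\operatorname{Cov}\big(\hat f_z(\mathbf X_1'),\hat h_{z'}(\mathbf X_2')\big).\tag{A.2}$$

**Part (b).** We have $|\hat f_0(x)|\le(2/\rho)^{|x|}$. So $\hat f_0(\mathbf X_1')$ and $\hat h_0(\mathbf X_2')$ are bounded in every $L^r$, uniformly in the sets and functions. Now (A.1), (A.2) and (2.1) with $r=2/\epsilon$ give $|\Phi(0,0)|\le C\alpha_{c,c}(m)^{1-\epsilon}$.

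**Part (a).** Suppose first that $f$ and $h$ vanish on sets with more than $J$ points. For $0<t<1$, the binomial theorem gives $\sum_{j\le J}\binom njt^{n-j}\le(1-t)^{-J}$ for all $n$. It follows that $\Phi$ is holomorphic in each variable on the unit disc, and that
$$|f_z|\le(4/\rho)^J\ \text{ on }\ \mathbb D=\{|z|\le1-\rho/4\},\qquad|\hat f_z|\le(2/\rho)^J\ \text{ on }\ \mathbb D_0=\{|z-1+\rho|\le\rho/2\}.$$
With $M=16(4/\rho)^{2J}$, we get $|\Phi|\le M$ on $\mathbb D^2$. By (A.1) and (A.2), $|\Phi|\le M\alpha_{c,c}(m)$ on $\mathbb D_0^2$.

The disc $\mathbb D_0$ lies in the interior of $\mathbb D$ and does not contain 0. Let $\omega=\omega(\rho)>0$ be the harmonic measure of $\partial\mathbb D_0$ at 0 in the region between the two circles. By the two-constants theorem (Ransford, 1995, Section 4.3), a holomorphic function bounded by $M$ on $\mathbb D$ and by $Ma$ on $\mathbb D_0$ has modulus at most $Ma^\omega$ at 0. Applying this in $z$ and then in $z'$ yields
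$$|\operatorname{Cov}(f(\mathbf X_1),h(\mathbf X_2))|\le16(4/\rho)^{2J}\alpha_{c,c}(m)^{\omega^2}.\tag{A.3}$$
Since $P(|\mathbf X_r|>J)\le\lambda k/J$, we obtain
$$\alpha_{k,k}(m)\le16(4/\rho)^{2J}\alpha_{c,c}(m)^{\omega^2}+2\lambda k/J.$$
Let $m\to\infty$ and then $J\to\infty$.

For $\alpha_{k,\infty}$, leave $\mathbf X_2$ unthinned and $h$ unchanged throughout. Then (A.1) becomes $\alpha(\mathbf X_1',\mathbf X_2)\le\alpha_{c,\infty}(m)$, and both arguments apply with the single variable $z$. □

## B Proof of Theorem 4.1

A *cell array* is a finite family of centred real variables $Y(\mathbf i)$, $\mathbf i\in A\subset\mathbb Z^d$, where $Y(\mathbf i)$ is a function of $\mathbf X\cap\Delta(\mathbf i)$. Write $S_B=\sum_{\mathbf i\in B}Y(\mathbf i)$. If $\|Y(\mathbf i)\|_{2+\tau}\le M$ for all $\mathbf i$, then (2.1) gives
$$|\operatorname{Cov}(Y(\mathbf i),Y(\mathbf j))|\le M^2w(\mathbf i-\mathbf j),\qquad w(\mathbf j)=8\,\alpha_{v,v}(\mathrm d(\mathbf 0,\mathbf j)-1-2R)^{\tau/(2+\tau)}.\tag{B.1}$$
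The function $w$ is summable by ($\mathcal A2$).

**Proposition B.1.** *Assume ($\mathcal A0$), summability of $w$, and ($\mathcal M1$) or ($\mathcal M2$). For every $M$,*
$$\mathbb Ee^{iS_A/\sqrt N}-e^{-\mathbb ES_A^2/(2N)}\to0\qquad(N\to\infty),$$
*uniformly over cell arrays with $|A|\le N$ and $\max_{\mathbf i}\|Y(\mathbf i)\|_{2+\tau}\le M$.*

Theorem 4.1 follows by taking $N=|\mathcal D_n|$ and $Y(\mathbf i)=\sqrt N\,a^T\Sigma_n^{-1/2}(Z_n(\mathbf i)-\mathbb EZ_n(\mathbf i))$ for $a\in\mathbb R^q$. The moments are bounded by ($\mathcal A2$)–($\mathcal A3$), and $\mathbb ES_A^2/N=a^Ta$.

*Proof of Proposition B.1.* **Truncation.** Put
$$Y^J(\mathbf i)=Y(\mathbf i)\,\mathbf 1\{|Y(\mathbf i)|\le J,\ \mathbf X(\Delta(\mathbf i))\le J\}.$$
By Hölder's inequality and ($\mathcal A0$), $\|Y(\mathbf i)-Y^J(\mathbf i)\|_2\le e_J$, where $e_J\to0$ does not depend on the array. The sum of the remainders has variance at most $N\sum_{\mathbf j}\min\{e_J^2,M^2w(\mathbf j)\}$, and this series tends to zero as $J\to\infty$.

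Both terms in the proposition are Lipschitz functions of $S_A/\sqrt N\in L^2$. So it suffices to treat $Y^J-\mathbb EY^J$ for fixed $J$.

**Under ($\mathcal M1$).** Take $r\ge3$ sites, possibly repeated, with diameter $D>0$. Projecting on a coordinate that realises the diameter, we can split them into two groups at distance at least $D/r$.

A nonempty product of variables $Y^J$ from one group is bounded and depends on a set of volume at most $rv$. It vanishes when that set holds more than $rJ$ points. By (A.3) and ($\mathcal M1$), the covariance of two such products, one from each group, is $O(D^{-\beta})$ for every $\beta$.

The joint cumulant is a fixed polynomial in the mixed moments. It vanishes when each moment is replaced by the product of its two group moments. Hence it is also $O(D^{-\beta})$ for every $\beta$, and centring does not change it. Summing over sites, the $r$-th cumulant of the normalised sum is $O(N^{1-r/2})$. The method of moments, applied along subsequences on which the variance converges, proves the claim.

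**Under ($\mathcal M2$).** After rescaling, we must show that $\mathbb Ee^{itS_A/\sqrt N}-e^{-t^2\mathbb ES_A^2/(2N)}\to0$ for each $t$, uniformly over arrays bounded by one. We use the notation and lemmas of Section F.

Fix a large integer $L$. Put $N_0=N$ and $N_{h+1}=N_h/K(N_h)$, and stop at the first $H$ with $N_H\le L$. Apply Lemma F.2 to $A$, then to each piece, and so on. This produces a tree with $N/N_h$ sets at level $h$, each with at most $N_h$ sites.

The $N_h$ decrease at least geometrically. So the number of discarded sites is at most $CN\sum_{h<H}N_h^{-\delta}\le CNL^{-\delta}$. Delete these sites from every set of the tree. This changes $S_A/\sqrt N$ by $O(L^{-\delta/2})$ in $L^2$.

Let $Q_h=N^{-1}\sum_BS_B^2$, the sum being over the sets at level $h$. The grandchildren of a set at level $h-1$ have mutual distances at least $N_{h-1}^{1/d}K(N_{h-1})^{-4}$, so they are $N_{h-1}$-separated. Applying Lemma F.4 inside each set at level $h-1$ gives
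$$\mathbb E|Q_h-Q_{h+1}|\le CN_{h-1}^{-\kappa}\qquad(1\le h<H).$$
Hence $\mathbb E|Q_1-Q_H|\le CL^{-\kappa}$.

There are at most $N$ nonempty sets at level $H$. Each has at most $L$ sites and lies within distance $m$ of at most $L(2m+1)^d$ of them. Therefore
$$\operatorname{Var}Q_H\le L^4\big\{L(2m+1)^d/N+16\,\alpha_{Lv,Lv}(m-1-2R)\big\}.$$
Condition ($\mathcal M2$) gives $\alpha_{v,v}(m)\to0$, so $\alpha_{Lv,Lv}(m)\to0$ by Theorem 3.1(a). Letting $N\to\infty$ and then $m\to\infty$, we obtain
$$\mathbb E|Q_1-\mathbb EQ_1|\le CL^{-\kappa}+o(1).\tag{B.2}$$

Let $x_1,\dots,x_K$ be the level-one sums divided by $\sqrt N$. Put $W=\sum_ax_a$, $\sigma^2=\mathbb EW^2$ and $\varphi(t)=\mathbb Ee^{itW}$. Then
$$\varphi'(t)=i\sum_a\mathbb E\big[x_ae^{it(W-x_a)}\big]+i\sum_a\mathbb E\big[x_a(1-e^{-itx_a})e^{itW}\big].$$
For bounded $t$, the first term is $O(KN^{-\epsilon})=o(1)$ by Lemma F.1. The second equals $-t\,\mathbb E[Q_1e^{itW}]+O(\sum_a\mathbb E|x_a|^p)$. By Lemma F.3, $\sum_a\mathbb E|x_a|^p\le\ell K^{-\epsilon/2}=o(1)$. Also $|\mathbb EQ_1-\sigma^2|\le CNa_{1,1}=o(1)$ by (F.1).

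Together with (B.2), these bounds give, uniformly for bounded $t$,
$$|\varphi'(t)+t\sigma^2\varphi(t)|\le CL^{-\kappa}+o(1).$$
Integrate the derivative of $e^{\sigma^2t^2/2}\varphi(t)$, let $N\to\infty$, and then let $L\to\infty$. □

## C Proof of Theorem 4.2

**Part (a).** Choose $\gamma'>\max\{\gamma(g),1/2\}$ with $d(\gamma'+1/2)<\beta$. For every large $l$, some $k\in[v,l]$ has $g(k,l)\le\sqrt k\,l^{\gamma'}$. By monotonicity, the same holds up to a constant for the remaining $l$, with $k=v$. For $l\le m^{d+\eta}$ this gives
$$\alpha_{k,l}(m)\le C\sqrt{kl}\;m^{(d+\eta)(\gamma'-1/2)-\beta}.$$
The exponent is at most $-d-\eta$ when $\eta$ is small.

**The common construction.** Let $W_j\uparrow\mathbb R^d$ be nested cubes made of unit cells, with sides $n_j\ge(j+1)n_{j-1}$, and put $W_0=\emptyset$. The shell $O_j=W_j\setminus W_{j-1}$ has volume $V_j\asymp n_j^d$. We define $\mathbf X$ independently on the shells.

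Let $\alpha^{(j)}_{k,l}$ be the supremum of $\alpha(\mathbf X\cap E_1,\mathbf X\cap E_2)$ over disjoint $E_1,E_2\subset O_j$ of volumes at most $k,l$. The coefficient $\alpha$ is subadditive over independent pairs of σ-algebras (Bradley, 2005, Theorem 5.1). Hence $\alpha_{k,l}(m)\le\sum_{j:n_j\ge m}\alpha^{(j)}_{k,l}$. With $\theta=\beta/d$, condition (4.1) therefore follows from
$$\alpha^{(j)}_{k,l}\le Cg(k,l)V_j^{-\theta}\qquad(v\le k\le l).\tag{C.1}$$

**The case $\beta\le d$.** On $O_j$ take a Poisson process with a random constant intensity. This intensity is 0 or 2 with probability $1/(2V_j)$ each, and 1 otherwise. The law is within total variation distance $1/V_j$ of a Poisson law. So $\alpha^{(j)}_{k,l}\le3/V_j$, and (C.1) holds. Here $\operatorname{Var}\mathbf X(W_j)=2|W_j|$, and the standardised count tends to $\mathcal N(0,1/2)$.

**The case $\beta>d$.** Fix an integer $r\ge2$ and drop the index $j$. Let $P_0$ be the unit Poisson law on $O$, and put $x=(\mathbf X(O)-V)/\sqrt V$. Since $r+1$ linear equations in $r+2$ unknowns have a nonzero solution, we can choose
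$$h=\sum_{s=0}^{r+1}c_s\cos(sx),\qquad\sum_s|c_s|=\tfrac12,$$
orthogonal under $P_0$ to all polynomials in $\mathbf X(O)$ of degree at most $r$. Give $\mathbf X\cap O$ the law $P=(1+h)P_0$.

The count has mean and variance $V$, and given the count the points are independent and uniform. So the intensity is one. Moments of counts in unit cells are at most $3/2$ times their Poisson values.

Along a subsequence of shells the coefficients $c_s$ converge, and they define a nonzero trigonometric polynomial $H$. The earlier shells contribute variance $o(V_j)$. Along this subsequence, the standardised count in $W_j$ therefore has limiting density $(1+H)\phi$, where $\phi$ is the standard normal density. This is not $\phi$.

It remains to check (C.1). Let $\pi_s^V$ be the orthonormal Charlier polynomials, defined by
$$(1+z)^ne^{-zV}=\sum_{s\ge0}\frac{z^sV^{s/2}}{\sqrt{s!}}\,\pi_s^V(n).$$
This generating function gives, for $E\subset O$,
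$$\mathbb E_0[\pi_s^V(\mathbf X(O))\mid\mathbf X\cap E]=(|E|/V)^{s/2}\pi_s^{|E|}(\mathbf X(E)),\qquad\pi_s^V(n+1)-\pi_s^V(n)=\sqrt{s/V}\,\pi^V_{s-1}(n).$$
Expand $h=\sum_{s>r}u_s\pi_s^V$ and put $h_E=\mathbb E_0[h\mid\mathbf X\cap E]$. The first identity gives $\mathbb E_0h_E^2=\sum_{s>r}u_s^2(|E|/V)^s$. Adding a point changes $h$ by at most $(r+1)/\sqrt V$, so the second gives $\sum_ssu_s^2\le(r+1)^2$.

Let $F_1,F_2$ be events determined by disjoint sets $E_1,E_2\subset O$. Under $(1+h_{E_2})P_0$ they are independent, and $F_2$ has probability $P(F_2)$. Hence
$$\operatorname{Cov}_P(\mathbf 1_{F_1},\mathbf 1_{F_2})=\mathbb E_0\big[\mathbf 1_{F_1}(\mathbf 1_{F_2}-P(F_2))(h_{E_1\cup E_2}-h_{E_2})\big].$$
By Pythagoras and the mean value theorem,
$$\mathbb E_0(h_{E_1\cup E_2}-h_{E_2})^2\le\frac{|E_1|}V\Big(\frac{|E_1|+|E_2|}V\Big)^r\sum_ssu_s^2.$$
For $k\le l$ we conclude that
$$\alpha^{(j)}_{k,l}\le C_r\min(1,k/V_j)^{1/2}\min(1,l/V_j)^{r/2}.\tag{C.2}$$

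Now suppose $d<\beta<\beta_c(g)$. Choose $\gamma'<\gamma(g)$ with $\nu=(\gamma'+1/2)/\theta>1$. There are arbitrarily large $l_j$ such that $g(k,l_j)\ge\sqrt k\,l_j^{\gamma'}$ for all $k\in[v,l_j]$. Take a sufficiently sparse sequence of them and put $n_j=\lceil l_j^{\nu/d}\rceil$. Then $V_j\asymp l_j^\nu$ and $V_j^\theta\asymp l_j^{\gamma'+1/2}$. Choose $r$ with $(1-1/\nu)r/2\ge\theta$. There are three cases.

- If $l\le l_j$, then (C.2) is at most $CV_j^{-\theta}$, and $g\ge1$.
- If $k\le l_j<l$, it is at most $C\sqrt{k/V_j}\le C\sqrt k\,l_j^{\gamma'}V_j^{-\theta}\le Cg(k,l)V_j^{-\theta}$.
- If $k>l_j$, then $g(k,l)\ge g(l_j,l_j)\ge l_j^{\gamma'+1/2}\asymp V_j^\theta$, and $\alpha^{(j)}_{k,l}\le1$.

This proves (C.1), and with it (b). Assumption ($\mathcal A2$) holds for large $\tau$ because $\beta>d$.

**Part (c).** For $g=k^al^b$ we have $\gamma(g)=b+\min(a-1/2,0)$, which gives the formula. The case $\beta=\beta_c=d$ was treated above. If $\theta=b+\min(a,1/2)>1$, take $r\ge\max(2,2b)$. Then (C.2) is at most $C(k/V_j)^{\min(a,1/2)}(l/V_j)^b$, which implies (C.1). □

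## D Proof of Theorem 5.1

By polarisation we may take $q=1$. Put $Y=Z_n-\mathbb EZ_n$, and let $\bar Y$ be its average. The map $\Gamma_n^{1/2}$ is a seminorm. By (B.1), $\mathbb E\Gamma_n(Y)\le C$ and $\mathbb E\Gamma_n(\bar Y)\le Cb_n^d/|\mathcal D_n|$. With ($\mathcal S1$)–($\mathcal S2$), this gives $\mathbb E|\hat\varsigma_n-\Gamma_n(Y)|\to0$. Moreover
$$\mathbb E\Gamma_n(Y)=\frac1{|\mathcal D_n|}\sum_{\mathbf i,\mathbf j\in\mathcal D_n}\operatorname{Cov}(Y(\mathbf i),Y(\mathbf j))\prod_{s=1}^d\Big(1-\frac{|i_s-j_s|}{b_n}\Big)_+.$$
By (B.1) and dominated convergence, this is $\Sigma_n/|\mathcal D_n|+o(1)$.

It remains to prove that $\Gamma_n(Y)$ concentrates around its mean. We need two facts, each proved by passing to subsequences on which $N$ is bounded or tends to infinity.

First, the variables $S_B^2/N$, with $B\subset\mathcal D_n$ and $N\ge\max(1,|B|)$, are uniformly integrable. For bounded $N$ this follows from ($\mathcal A2$). For $N\to\infty$ we may assume that the variance converges. Proposition B.1 then gives a normal limit together with convergence of second moments, which implies uniform integrability. Thus $u(J)=\sup\mathbb E(S_B^2/N-J)_+\to0$ as $J\to\infty$.

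Second, let $e_n(J)$ be the supremum of
$$\big|\operatorname{Cov}\big(\min(S_B^2/N,J),\ \min(S_{B'}^2/N,J)\big)\big|$$
over $N\ge1$ and subsets $B,B'$ of $\mathcal D_n$ with at most $N$ sites each and distance at least $b_n$. Then $e_n(J)\to0$. For bounded $N$ this follows from Theorem 3.1(a). For $N\to\infty$, Proposition B.1 applied to linear combinations shows that every limit of $(S_B,S_{B'})/\sqrt N$ is Gaussian. Its coordinates are uncorrelated by (B.1), and hence independent.

Now $\Gamma_n(Y)$ is the average, over the $b_n^d$ shifts of the partition into cubes of side $b_n$, of $|\mathcal D_n|^{-1}\sum_BS_B^2$. Here $B$ runs over the nonempty intersections of the cubes with $\mathcal D_n$.

Fix a shift. Let $p_j$ be the number of blocks with $2^{j-1}<|B|\le2^j$, and use $N=2^j$ for these blocks. Each block is within distance $b_n$ of at most $3^d$ blocks. Therefore
$$\mathbb E\Big|\sum_B(S_B^2-\mathbb ES_B^2)\Big|\le\sum_j2^j\Big\{2p_ju(J)+p_j\sqrt{e_n(J)}+J\sqrt{3^dp_j}\Big\}.$$
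We have $\sum_j2^jp_j\le2|\mathcal D_n|$, and $\sum_j2^j\le4b_n^d$ over the occupied classes. By Cauchy–Schwarz, the right-hand side divided by $|\mathcal D_n|$ is at most
$$4u(J)+2\sqrt{e_n(J)}+CJ\sqrt{b_n^d/|\mathcal D_n|}.$$
Let $n\to\infty$ and then $J\to\infty$. □

## E Proof of Proposition 6.1

By approximation of events, we may take $E_1,E_2$ bounded. Cut each of them into finitely many pieces of small diameter, and replace $G$ on each piece by its value at one point of the piece. The total variation error in the law of the pattern is at most the expected $L^1$ error in the intensity. This tends to zero with the diameter, so we may assume that $G$ is such a step field.

Let $f_1(y),f_2(y)$ be the conditional probabilities of events $F_1,F_2$ on $E_1,E_2$, given the vector $y$ of values of $G$. The counts $n_s$ in the pieces are conditionally independent Poisson variables, and $\partial_sf_1(y)=\operatorname{Cov}_y(\mathbf 1_{F_1},n_s)$. For a suitable choice of signs,
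$$\sum_s|\partial_sf_1(y)|=\operatorname{Cov}_y\Big(\mathbf 1_{F_1},\sum_s\pm n_s\Big)\le\frac12\Big(\int_{E_1}e^y\Big)^{1/2},$$
where $s$ runs over the pieces of $E_1$. The same bound holds for $f_2$.

By conditional independence and the Gaussian covariance identity (Houdré et al., 1998),
$$\operatorname{Cov}(\mathbf 1_{F_1},\mathbf 1_{F_2})=\int_0^1\sum_{s,s'}r_{ss'}\,\mathbb E\big[\partial_sf_1(G)\,\partial_{s'}f_2(G_t)\big]\,dt.$$
Here $G_t$ is a copy of $G$, jointly Gaussian with it, with cross-covariance $tr$. Cauchy–Schwarz gives the stated bound, and hence (1.3) and ($\mathcal M2$) in the stationary example.

For the failure of (1.2), let $E_1$ be a unit cube and $E_2$ a cube of side $m$ at distance $m$. Then
$$\operatorname{Cov}(\mathbf X(E_1),\mathbf X(E_2))=\lambda^2\int_{E_1}\int_{E_2}(e^r-1)\ge m^{d-\beta}/C.$$
Put $\Lambda=\int_{E_2}e^G$ and fix $s>2$. The Gaussian Poincaré inequality in $L^s$ (Pisier, 1986) and the integrability of $r$ give
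$$\|\Lambda-\mathbb E\Lambda\|_s^2\le C_s\Big\|\int_{E_2}\int_{E_2}r(u,u')e^{G(u)+G(u')}\,du\,du'\Big\|_{s/2}\le C_sm^d.$$
Also $\mathbb E|\mathbf X(E_2)-\Lambda|^s\le C_s\mathbb E(\Lambda+\Lambda^{s/2})$. Thus $\|\mathbf X(E_2)-\mathbb E\mathbf X(E_2)\|_s\le C_sm^{d/2}$. By (2.1),
$$\alpha_{1,\infty}(m)^{1-2/s}\ge m^{d/2-\beta}/C_s\ge m^{-d}/C_s.$$
Since $s$ is arbitrary, (1.2) fails. □

## F Lemmas

In this section ($\mathcal M2$) holds, all cell arrays are bounded by one, and $N$ is a sufficiently large real number. Constants depend only on $d$, $R$ and the constants in ($\mathcal M2$). The symbol $\ell$ denotes a power of $\log N$ that may change from line to line. Taking $l=v$ in ($\mathcal M2$) shows that $\mathbb ES_A^2\le C|A|$.

Fix $\epsilon\in(0,1/10)$ with $(1-\epsilon)(1+\eta/d)\ge1+4\epsilon$, and put
$$p=2+\epsilon,\qquad\delta=\epsilon^2/(10d),\qquad K=K(N)=\lceil N^\delta\rceil.$$
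Two sets of sites are *$N$-separated* if their distance is at least $N^{(1-\epsilon)/d}$. The mixing coefficient between $k$ variables from one such set and $l$ from the other is at most
$$a_{k,l}=\alpha_{kv,lv}\big(N^{(1-\epsilon)/d}-1-2R\big).$$
Apply ($\mathcal M2$) and round the smaller volume down to a multiple of $v$. Then for each integer $1\le l\le N^{1+\epsilon}$ there is an integer $k\in[1,l]$ with
$$a_{k,l}\le C\sqrt{kl}\,N^{-1-4\epsilon}.\tag{F.1}$$

**Lemma F.1.** *Let $A,B$ be $N$-separated sets with at most $N$ sites each. Let $U=\sum_{\mathbf j\in B}\xi_{\mathbf j}Y(\mathbf j)$, with real weights $|\xi_{\mathbf j}|\le\xi$. Then*
$$|\mathbb E[S_Ae^{iU}]|\le CN^{-\epsilon}(1+N\xi).$$

*Proof.* Let $l\ge1$ be a real number with $l\ge\min(N,N^2\xi^2)$. Select each site of $B$ independently with probability $\rho=\min(1,l/N)$, and call the selected set $I$. The product
$$\Pi=\prod_{\mathbf j\in I}\Big(1+\frac{e^{i\xi_{\mathbf j}Y(\mathbf j)}-1}\rho\Big)$$
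has mean $e^{iU}$ over $I$. Each factor has squared modulus
$$1+2(1-\rho)\rho^{-2}\big(1-\cos(\xi_{\mathbf j}Y(\mathbf j))\big)\le1+1/l.$$
So $|\Pi|\le e^{|I|/(2l)}$. In particular $|\Pi|\le e^2$ when $|I|\le4l$, and
$$\mathbb E_I\big[|\Pi|\mathbf 1\{|I|>4l\}\big]\le e^{-2l}\,\mathbb Ee^{|I|}\le e^{(e-3)l}\le e^{-l/4}.$$
This proves the following statement.

(∗) Up to a uniform error $e^{-l/4}$, the variable $e^{iU}$ is an average of functions bounded by $e^2$, each involving at most $4l$ of the $Y(\mathbf j)$.

Now take $l=\lceil\min(N,N^2\xi^2)+N^\epsilon\rceil$. Since $\sqrt l\le2N^\epsilon(1+N\xi)$, it suffices to prove the bound $C\sqrt l\,N^{-2\epsilon}$. Let $k\le4l$ be given by (F.1) for the size $4l$.

If $k\le N^{2\epsilon}$, treat the terms of $S_A$ one at a time. By (∗) and (2.1),
$$|\mathbb E[S_Ae^{iU}]|\le CN(a_{k,4l}+e^{-l/4})\le C\sqrt l\,N^{-3\epsilon}.$$

If $k>N^{2\epsilon}$, put $\zeta=\sqrt k\,N^{-1-2\epsilon}$. Then $N^2\zeta^2\le k/4$, so (∗) also applies to $e^{\pm i\zeta S_A}$, with $k/4$ in place of $l$. Hence
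$$|\operatorname{Cov}(\sin(\zeta S_A),e^{iU})|\le C\big(a_{k,4l}+e^{-k/16}+e^{-l/4}\big)\le C\sqrt{kl}\,N^{-1-4\epsilon}.$$
Using $|x-\sin x|\le x^2$ and $\mathbb ES_A=0$, we get
$$|\mathbb E[S_Ae^{iU}]|\le C\zeta^{-1}\sqrt{kl}\,N^{-1-4\epsilon}+2\zeta\,\mathbb ES_A^2\le C\sqrt l\,N^{-2\epsilon}.\qquad□$$

**Lemma F.2.** *From any set of at most $N$ sites one can discard at most $(d+1)N/K$ sites, and split the rest into $K$ possibly empty sets, so that each has at most $N/K$ sites and their mutual distances are at least $N^{1/d}K^{-3}$.*

*Proof.* Let $s=\lfloor N^{1/d}K^{-3}\rfloor\ge1$. Partition $\mathbb Z^d$ into cubes of side $Ks$, each of which has at most $N/K^2$ sites. Discard a site if one of its coordinates is among the first $s$ positions in its cube. Averaging over shifts shows that some shift of the partition discards at most $dN/K$ sites. Remaining sites in different cubes have distance at least $s+1$.

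Fill $K$ bins in turn with the remaining contents of whole cubes, moving to the next bin when the size would exceed $N/K$. If any cubes are left at the end, every bin holds more than $N/K-N/K^2$ sites. Fewer than $N/K$ sites are then left, and we discard them. □

**Lemma F.3.** *If $|A|\le N$, then $\|S_A\|_p^2\le\ell N$.*

*Proof.* Let $\psi(x)=\operatorname{sgn}(x)|x|^{p-1}$. Multiply $\psi$ by a smooth compactly supported function equal to one on $[-1,1]$. The Fourier transform of the product is $O((1+|t|)^{-p})$, which is integrable against $1+|t|$. For $N$-separated sets $B,B'$ with at most $N$ sites each, Fourier inversion and Lemma F.1 therefore give
$$|\mathbb E[S_{B'}\psi(S_B)]|=N^{p-1}|\mathbb E[S_{B'}\psi(S_B/N)]|\le CN^{p-1-\epsilon}=CN.\tag{F.2}$$

Let $\mu(N)\le N$ be the supremum of $\|S_A\|_p^2/N$ over all arrays with $|A|\le N$. Split $A$ into $A_1,\dots,A_K$ by Lemma F.2; these sets are $N$-separated. Put
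$$u=\max_j\|S_{A_1}+\dots+S_{A_j}\|_p,\qquad y^2=(N/K)\,\mu(N/K).$$
Add the sums one at a time, using (F.2) and the inequality
$$|x+z|^p\le|x|^p+p\psi(x)z+C(|x|^{p-2}z^2+|z|^p).$$
This gives $u^p\le CK(N+u^{p-2}y^2+y^p)$. Since $KN\le N^{p/2}$, it follows that $u^2\le C(N+Ky^2)$.

The discarded sites form a bounded number of sets of size at most $N/K$, so their sum has $L^p$ norm at most $Cy$. Thus $\mu(N)\le C(1+\mu(N/K))$. Since $N/K\le N^{1-\delta}$, iterating $O(\log\log N)$ times proves the lemma. □

**Lemma F.4.** *There is $\kappa>0$ with the following property. Let $K'\le K$, and let $A_{ab}$, for $a\le K$ and $b\le K'$, be pairwise $N$-separated sets with at most $N/(KK')$ sites each. Put $x_{ab}=S_{A_{ab}}/\sqrt N$. Then*
$$\mathbb E\Big|\sum_a\Big(\sum_bx_{ab}\Big)^2-\sum_{a,b}x_{ab}^2\Big|\le CN^{-\kappa}.$$

*Proof.* Write $Q_a=(\sum_bx_{ab})^2$ and $Q_a'=\sum_bx_{ab}^2$, and let $Q,Q'$ be their sums over $a$. By Lemma F.3,
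$$\|Q_a+Q_a'\|_{p/2}\le\ell/K.\tag{F.3}$$

Fix $s\in(0,1]$ and $a$, and let $U$ be either $Q-Q_a$ or $Q'-Q_a'$. Then $U=\sum_ry_r^2$, where the $y_r$ are at most $K^2$ normalised sums over disjoint sets, none of which meets $\bigcup_bA_{ab}$. With independent standard normal variables $G_r$,
$$e^{-sU}=\mathbb E_G\exp\Big(i\sqrt{2s}\sum_rG_ry_r\Big).$$

Let $b\ne b'$ and $h=N^{-\epsilon/2}$. We have $|x_{ab'}-h^{-1}\sin(hx_{ab'})|\le2h^\epsilon|x_{ab'}|^{1+\epsilon}$. By Hölder's inequality and Lemma F.3, this replacement changes $\mathbb E[x_{ab}x_{ab'}e^{-sU}]$ by at most $\ell h^\epsilon$.

After the replacement, condition on the $G_r$ and apply Lemma F.1 with $A=A_{ab}$ and $\xi=(1+\sqrt2\max_r|G_r|)/\sqrt N$. Since $\mathbb E\max_r|G_r|\le\ell$, we obtain
$$|\mathbb E[x_{ab}x_{ab'}e^{-sU}]|\le\ell(h^\epsilon+N^{-\epsilon}/h)\le\ell N^{-\epsilon^2/2}.\tag{F.4}$$

Next, $Q_a-Q_a'=\sum_{b\ne b'}x_{ab}x_{ab'}$ and $|e^{-sQ}-e^{-s(Q-Q_a)}|\le Q_a^{\epsilon/2}$. Summing over $a$ and using (F.3) and (F.4),
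$$|\mathbb E[(Q-Q')e^{-sQ}]|\le\ell\big(K^3N^{-\epsilon^2/2}+K^{-\epsilon/2}\big)\le\ell K^{-\epsilon/2}.$$
The same bound holds with $e^{-sQ'}$ in place of $e^{-sQ}$.

The variable $(Q-Q')(e^{-sQ'}-e^{-sQ})$ is nonnegative. It is at least $se^{-1}(Q-Q')^2$ when $\max(Q,Q')\le1/s$. On the complementary event we use (F.3). Hence
$$\mathbb E|Q-Q'|\le\big(\ell K^{-\epsilon/2}/s\big)^{1/2}+s^{\epsilon/2}\,\mathbb E(Q+Q')^{p/2}\le\ell\big(K^{-\epsilon/4}s^{-1/2}+s^{\epsilon/2}\big).$$
Taking $s=K^{-\epsilon/4}$ proves the lemma, for any $\kappa<\delta\epsilon^2/8$. □
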